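\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Vp}{\mathcal{V}}
\newcommand{\Ap}{\mathcal{A}}
\newcommand{\Crit}{\mathfrak{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{note}[theorem]{Notation}

\begin{document}
\title{A Short Convergence Proof for Alternating Least Squares\\
in Rank-One Tensor Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Espig and Khachatryan states that the alternating least squares
(ALS) method for rank-one approximation accumulates only at critical points
and converges if one accumulation point is isolated. It also describes the
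rate through the quotients of the micro steps. We give a short self-contained
proof. Multiplying the normal equation of a micro step by the updated factor
turns it into a quadratic equation for the represented tensor alone. Thus ALS
visits $d$ fixed closed sets in turn, and their intersection is the critical
set. No estimate of a factor or a gradient is needed. Some clauses on the rate
require quantifiers that the original statement leaves out. We supply them and
show by examples that they cannot be dropped.
\end{abstract}

{\bf Keywords}: rank-one approximation, alternating least squares, global
convergence, rate of convergence.

{\bf MSC}: 15A69, 65K05, 90C26.

\section{Introduction}

Let $d\ge2$, and let $\Vp=\bigotimes_{\mu=1}^d\R^{n_\mu}$ carry the Euclidean
inner product. To approximate $b\in\Vp\setminus\{0\}$ by a tensor of rank one
is to minimise $F=f\circ U$ over $P=\R^{n_1}\times\dots\times\R^{n_d}$, where
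\[
 f(v)=\frac{1}{\|b\|^2}\Big[\frac12\ip vv-\ip bv\Big],\qquad
 U(p)=p_1\otimes\dots\otimes p_d .
\]
The critical set of this problem is $\Crit=\{U(p):F'(p)=0\}$. A micro step of
the ALS method minimises $F$ over one factor $p_\mu$, and a sweep does so for
$\mu=1,\dots,d$ in this order.

\begin{note}
In the $k$-th sweep, the update of $p_\mu$ takes the represented tensor from
$v_{k,\mu}$ to $v_{k,\mu+1}$. Thus $v_k:=v_{k,1}$ and $v_{k+1}=v_{k,d+1}$.
We write $\Ap$ for the set of accumulation points of $(v_k)$. Angles are taken
between lines and lie in $[0,\pi/2]$. If $v_k\to\bar v$ and the limit is not
reached after finitely many steps, we put
\begin{equation}\label{eq:q}
 \tau_{k,\mu}=\tan\angle[\bar v,v_{k,\mu}],\qquad
 q_\mu=\limsup_{k\to\infty}\frac{\tau_{k,\mu+1}}{\tau_{k,\mu}} .
\end{equation}
A positive null sequence $(t_k)$ converges (at least) Q-linearly if
$\limsup t_{k+1}/t_k<1$. It converges Q-superlinearly if $t_{k+1}/t_k\to0$,
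and sublinearly if $t_{k+1}/t_k\to1$.
\end{note}

The main result of Espig and Khachatryan \cite[Theorems 3.12 and 3.14]{EK} has
two parts. The first says that $\Ap\subseteq\Crit$, that
$\dist(v_k,\Crit)\to0$, and that an isolated accumulation point is the limit
of $(v_k)$. This is Theorem \ref{thm:conv} below. The second part consists of
four clauses, printed without quantifiers on $k$ and $\mu$:
\begin{itemize}
\item[(R1)] $\tau_{k,\mu+1}\le q_\mu\tau_{k,\mu}$;
\item[(R2)] $q_\mu=0$ gives Q-superlinear convergence of $(\tau_{k,\mu})_k$;
\item[(R3)] $q_\mu<1$ gives Q-linear convergence;
\item[(R4)] $q_\mu\ge1$ excludes Q-linear convergence.
\end{itemize}
Theorem \ref{thm:rate} proves (R1) in the asymptotic sense, that is, with
$q_\mu+\varepsilon$ and for large $k$. It proves (R2) and (R3) with the
hypothesis imposed for all $\mu$, which is how they are applied in
\cite[Remark 3.15]{EK}. In fact one index suffices for (R2), and
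$q_1\cdots q_d<1$ suffices for (R3). It proves (R4) for the individual micro
step, and for whole sweeps when all $q_\mu$ are limits and at least $1$.
Section \ref{sec:ex} shows that the stronger readings are false: (R1) fails
without $\varepsilon$, (R3) fails for a single index, and (R4) fails for
sweeps if the limits do not exist.

The outline of the proof is known. One shows that (i) the increments tend to
zero, (ii) accumulation points are critical, and (iii) a sequence with
vanishing increments converges to any isolated accumulation point. Step (i)
is due to Mohlenkamp \cite{Mo}. Step (iii) is a classical argument of
Ostrowski \cite{Os}, see also \cite[Lemma 4.10]{MS}. Both take a few lines,
and we repeat them.

The work lies in (ii), which the earlier proofs carry out in the parameter
space. In \cite{EK} the norms of the factors are first shown to be monotone
and bounded. The proof continues in \cite[Lemmas 4.5 and 4.12, Theorem
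4.13]{EHK} with an estimate of the partial gradients, the choice of a limiting
representation of minimal norm, and a passage to the limit in pseudo-inverses.
With normalised factors, the setting in which Wang and Chu \cite{WC} prove
convergence for generic $b$, one must keep the normalising constants away from
zero and control the increments of each factor. Uschmajew \cite{Us} combines
estimates of factors and gradients with the {\L}ojasiewicz inequality. This
deeper tool removes the isolation hypothesis, a stronger result that we do not
reprove. Hu and Li \cite{HL} give explicit sublinear and generic R-linear
rates.

We replace the analysis of the parameters by the single identity
\eqref{eq:key}, after which (ii) says only that a closed set contains its
limit points. Two earlier ideas are close to this. Oseledets, Rakhuba and
Uschmajew \cite{ORU} describe ALS independently of the representation. They
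use moving projections, assumed smooth near the limit, to study local
convergence. Draisma, Ottaviani and Tocino \cite{DOT} and Ottaviani \cite{Ot}
obtain linear equations for critical tensors, which come from infinitesimal
rotations of the factors. These are the antisymmetric parts of the equations
\eqref{eq:Z} below. No result of the cited papers is used in our proofs.

\section{The Alternating Least Squares Algorithm}

For $v\in\Vp$, let $v_{(\mu)}$ be the same array written as a matrix whose
rows are numbered by the $\mu$-th index. If $v=U(p)$ and
$w=\bigotimes_{\nu\ne\mu}p_\nu$, then $v_{(\mu)}=p_\mu w^T$, and the gradient
of $F$ with respect to $p_\mu$ is
\begin{equation}\label{eq:grad}
 F'_\mu(p)=-\|b\|^{-2}\,(b-v)_{(\mu)}\,w .
\end{equation}
A micro step keeps $w$ and solves the normal equation $F_\mu'(p)=0$. It sets
$p_\mu=b_{(\mu)}w/\|w\|^2$, or $p_\mu=0$ if $w=0$. So $v_{k,\mu+1}$ is the
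orthogonal projection of $b$ onto the subspace $\{xw^T:x\in\R^{n_\mu}\}$. This
subspace contains $v_{k,\mu}$, and therefore
\begin{equation}\label{eq:pyth}
 \|b-v_{k,\mu}\|^2=\|b-v_{k,\mu+1}\|^2+\|v_{k,\mu+1}-v_{k,\mu}\|^2 .
\end{equation}

\begin{lemma}\label{lem:Z}
The sets
\begin{equation}\label{eq:Z}
 Z_\mu=\big\{v\in U(P):(b-v)_{(\mu)}\,v_{(\mu)}^T=0\big\}
\end{equation}
are closed, $v_{k,\mu+1}\in Z_\mu$ for all $k$, and
$\Crit=Z_1\cap\dots\cap Z_d$.
\end{lemma}

\begin{proof}
The set $U(P)$ is closed, being the cone over the compact set of products of
unit vectors. Hence $Z_\mu$ is closed. Multiplying \eqref{eq:grad} by
$p_\mu^T$ gives, for $v=U(p)$,
\begin{equation}\label{eq:key}
 (b-v)_{(\mu)}\,v_{(\mu)}^T=-\|b\|^2\,F'_\mu(p)\,p_\mu^T .
\end{equation}
So $F'_\mu(p)=0$ implies $v\in Z_\mu$, which covers $v_{k,\mu+1}$ and the
points of $\Crit$. Conversely, let $v=U(p)$ lie in every $Z_\mu$. If $v\ne0$,
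then no factor vanishes, and \eqref{eq:key} gives $F'(p)=0$. Finally,
$0\in\Crit$ because $F'(0)=0$.
\end{proof}

The next lemma is needed only for the rate.

\begin{lemma}\label{lem:lip}
If $\bar v\in Z_\mu$ and $v_{k,\mu}$ are nonzero, then
$\|v_{k,\mu+1}-\bar v\|\le\|b\|\sin\angle[\bar v,v_{k,\mu}]$.
\end{lemma}

\begin{proof}
Write $(v_{k,\mu})_{(\mu)}=xw^T$ and $\bar v_{(\mu)}=\bar x\bar w^T$ with unit
vectors $w,\bar w$. Eq.~\eqref{eq:Z} says that $\bar x=b_{(\mu)}\bar w$, so
\[
 (v_{k,\mu+1}-\bar v)_{(\mu)}=b_{(\mu)}\,(ww^T-\bar w\bar w^T).
\]
The last factor has spectral norm $\sin\angle[\bar w,w]$. This is at most
$\sin\angle[\bar v,v_{k,\mu}]$, since
$\cos\angle[\bar v,v_{k,\mu}]=\cos\angle[\bar x,x]\,\cos\angle[\bar w,w]$.
\end{proof}

\section{Convergence Analysis}

\begin{theorem}\label{thm:conv}
For every initial guess we have $\emptyset\ne\Ap\subseteq\Crit$ and
$\dist(v_k,\Crit)\to0$. If $\bar v$ is an isolated point of $\Ap$, then
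$v_{k,\mu}\to\bar v$ for every $\mu$. In particular, ALS converges if some
accumulation point is isolated in $\Crit$, for instance if $\Crit$ is
discrete.
\end{theorem}

\begin{proof}
(i) By \eqref{eq:pyth} the distance to $b$ never increases, so it converges.
Hence the iterates are bounded and, again by \eqref{eq:pyth},
$v_{k,\mu+1}-v_{k,\mu}\to0$ for every $\mu$.

(ii) Let $v_k\to v$ along a subsequence. By (i), the points
$v_{k,\mu+1}\in Z_\mu$ tend to $v$ along the same subsequence. Lemma
\ref{lem:Z} gives $v\in Z_1\cap\dots\cap Z_d=\Crit$. As $(v_k)$ is bounded,
$\Ap$ is not empty and $\dist(v_k,\Crit)\le\dist(v_k,\Ap)\to0$.

(iii) Let $\bar v$ be isolated in $\Ap$. For every small $r>0$, the compact
shell $r\le\|v-\bar v\|\le2r$ misses $\Ap$. For large $k$ it therefore
contains no $v_k$, and also $\|v_{k+1}-v_k\|<r$. From then on the sequence
cannot leave the ball $\|v-\bar v\|<r$, which it visits infinitely often. Thus
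$v_k\to\bar v$, and $v_{k,\mu}\to\bar v$ by (i).
\end{proof}

\begin{theorem}\label{thm:rate}
Let $v_k\to\bar v$. Either $v_k=\bar v$ for all large $k$, or $\bar v\neq0$,
$0<\tau_{k,\mu}<\infty$ for all large $k$, and the following statements hold
for every $\mu$.
\begin{itemize}
\item[(a)] We have $q_\mu\le\|b\|/\|\bar v\|$. The estimate
$\tau_{k,\mu+1}\le q\,\tau_{k,\mu}$ holds for all large $k$ if $q>q_\mu$, and
fails infinitely often if $q<q_\mu$. So if $q_\mu\ge1$, the micro step obeys
no such estimate with $q<1$.
\item[(b)] We have
\begin{equation}\label{eq:sweep}
 \limsup_{k\to\infty}\frac{\tau_{k+1,\mu}}{\tau_{k,\mu}}\le q_1\cdots q_d .
\end{equation}
Hence $(\tau_{k,\mu})_k$ converges Q-superlinearly if some $q_\nu=0$, and at
least Q-linearly if $q_1\cdots q_d<1$.
\item[(c)] If all upper limits in \eqref{eq:q} are limits, then
$\tau_{k+1,\mu}/\tau_{k,\mu}\to q_1\cdots q_d$. In this case the convergence
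is not Q-linear if $q_1\cdots q_d\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\bar v=0$, then monotonicity of the distance to $b$ gives
$\|b\|^2\le\|b-v_{k,\mu+1}\|^2=\|b\|^2-\|v_{k,\mu+1}\|^2$, so all computed
iterates vanish. Let $\bar v\ne0$. For large $k$ we have
$\ip{\bar v}{v_{k,\mu}}>0$, so $\tau_{k,\mu}$ is finite. If one of these
tangents is zero, all later iterates equal $\bar v$ by Lemma \ref{lem:lip}.
Otherwise the same lemma gives
\[
 \|\bar v\|\sin\angle[\bar v,v_{k,\mu+1}]\le\|v_{k,\mu+1}-\bar v\|
 \le\|b\|\sin\angle[\bar v,v_{k,\mu}] .
\]
The cosines tend to $1$, so $q_\mu\le\|b\|/\|\bar v\|$. The rest of (a) is the
definition of an upper limit. Finally, $\tau_{k+1,\mu}/\tau_{k,\mu}$ is the
product of the quotients of $d$ consecutive micro steps, one for each
direction. These are bounded by (a), which yields (b) and (c).
\end{proof}

This completes the proof of the main result.

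\begin{remark}
The numbers \eqref{eq:q} are those of \cite{EK}, where they are written with
an iteration matrix. Let $k\ge2$, and let $M$ be the contraction of $b$ with
all current factors except $p_{\mu-1}$ and $p_\mu$ (indices modulo $d$). The
previous micro step produced $p_{\mu-1}=M^Tp_\mu/G'$, and the present one
produces $Mp_{\mu-1}/G$, where $G'$ and $G$ are the two values of $\|w\|^2$.
So the matrix $N_{k,\mu}$ that acts as $MM^T/(GG')$ in direction $\mu$ maps
$v_{k,\mu}$ to $v_{k,\mu+1}$. In \cite{EK}, $q_\mu$ is the upper limit of
$q^{(s)}_{k,\mu}/q^{(c)}_{k,\mu}$, where
\[
 q^{(s)}_{k,\mu}=\frac{\|R^TN_{k,\mu}v_{k,\mu}\|}{\|R^Tv_{k,\mu}\|},\qquad
 q^{(c)}_{k,\mu}=\frac{|\ip{\bar v}{N_{k,\mu}v_{k,\mu}}|}
                      {|\ip{\bar v}{v_{k,\mu}}|},
\]
and the columns of $R$ are an orthonormal basis of $\bar v^\perp$. This
quotient equals $\tau_{k,\mu+1}/\tau_{k,\mu}$.
\end{remark}

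\begin{remark}
Theorem \ref{thm:conv} holds with the same proof for every continuously
differentiable, strongly convex $f$. Replace $b-v$ by $\nabla f(v)$ in
\eqref{eq:Z}, and \eqref{eq:pyth} by
$f(v_{k,\mu})-f(v_{k,\mu+1})\ge c\,\|v_{k,\mu+1}-v_{k,\mu}\|^2$ with $c>0$.
For the rank-one format this covers the energy functionals of \cite{EHK},
without the assumptions made there on the sequence of parameters.
\end{remark}

\section{Explicit Examples}\label{sec:ex}

The proofs above do not depend on this section. Examples 1 and 2 use tensors
from \cite[Section 1]{EK} and give a short derivation of the three types of
convergence found there. Examples 1 and 3 refute the stronger readings of
(R1), (R3) and (R4).

Let all $n_\mu=2$ and $u(x)=\bigotimes_\mu(1,x_\mu)^T$. We specify $b$ by the
polynomial $g(x)=\ip b{u(x)}$, whose coefficients are the entries of $b$.
Write $g=g_0+g_1x_\mu$ with $g_0,g_1$ independent of $x_\mu$. At a nonzero
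multiple of $u(x)$, the vector $b_{(\mu)}w$ is proportional to $(g_0,g_1)^T$.
So for $g_0\ne0$ the micro step is
\[
 x_\mu\leftarrow g_1/g_0 ,
\]
and the new iterate is $g(x)u(x)/\|u(x)\|^2$, evaluated at the new $x$. If
$g(0)=1$ and $x\to0$, the iterates tend to $\bar v=u(0)$.

Number the micro steps by $j=(k-1)d+\mu$ and put $\tau_j=\tau_{k,\mu}$. Let
$y_1,\dots,y_d$ be the initial values of $x$, and let $y_{j+d}$ be the value
that replaces $y_j$ in step $j$. If $y_j\to0$, then
\begin{equation}\label{eq:tau}
 \tau_j^2=\prod_{l=0}^{d-1}(1+y_{j+l}^2)-1
 =(1+o(1))\sum_{l=0}^{d-1}y_{j+l}^2 .
\end{equation}

\subsection{Example 1}

Let $g=1+x_1x_2x_3$, with initial values in $(0,1)$. Then
$y_{j+3}=y_{j+1}y_{j+2}$, so $0<y_j\to0$ and $y_{j+1}/y_j\to0$. By
\eqref{eq:tau}, every $q_\mu$ is zero, and the convergence is Q-superlinear.
Since no $\tau_j$ vanishes, (R1) is false with the constant $q_\mu$ itself.

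\subsection{Example 2}

Let $g=1+\lambda(x_1x_2+x_1x_3+x_2x_3)$ with $0<\lambda\le\frac12$, and take
positive initial values. Then
\[
 0<y_{j+2}=\frac{\lambda(y_j+y_{j+1})}{1+\lambda y_jy_{j+1}}
 \le\max(y_j,y_{j+1})\qquad(j\ge2).
\]
Let $x\ge0$ be an accumulation point of the coordinates of $(v_k)$. By Theorem
\ref{thm:conv} it satisfies $x_1(1+\lambda x_2x_3)=\lambda(x_2+x_3)$ and the
permuted equations. Suppose that its largest coordinate, say $x_1$, is
positive. The left side is at least $x_1$ and the right side at most $x_1$.
Equality forces both $x_2x_3=0$ and $x_2=x_3=x_1$, which is impossible. Hence
$y_j\to0$.

The quotients $s_j=y_{j+1}/y_j$ satisfy $s_{j+1}=\lambda(1+1/s_j)(1+o(1))$.
They are bounded away from zero, and therefore bounded. Their upper and lower
limits satisfy $L=\lambda(1+1/\ell)$ and $\ell=\lambda(1+1/L)$, so
$\lambda(\ell+1)=L\ell=\lambda(L+1)$. Thus $L=\ell$, and by \eqref{eq:tau}
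\[
 \frac{\tau_{j+1}}{\tau_j}\to L=\frac{\lambda+\sqrt{\lambda^2+4\lambda}}2 .
\]
For $\lambda<\frac12$ the convergence is Q-linear, with factor $L^3<1$ per
sweep. This is the value stated in \cite[Remark 1.5]{EK}. For
$\lambda=\frac12$ we have $L=1$, and the convergence is sublinear.

\subsection{Example 3}

Let $0<r<1$ and $z=-2r\cos(1)/(1-r^2)$, so that $|z|>r$. The sum of the three
numbers $re^{i}$, $re^{-i}$, $z$ equals their product. Hence they are the
roots of a real polynomial $\chi(X)=X^3-\alpha X^2-\beta X-\alpha$. For
\[
 g=1+\alpha(x_1+x_3)(x_2+x_4)+\beta(x_1x_3+x_2x_4),
\]
every solution of
\[
 y_{j+3}=\frac{\alpha y_j+\beta y_{j+1}+\alpha y_{j+2}}
 {1+\alpha y_{j+1}(y_j+y_{j+2})+\beta y_jy_{j+2}}\qquad(j\ge1)
\]
is a run of ALS. With the shift $(Sy)_j=y_{j+1}$, this reads $\chi(S)y=K(y)$.
Here $K(y)_j$ is a fixed rational function of $y_j,y_{j+1},y_{j+2}$ that
vanishes to third order at the origin.

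We construct an oscillating solution by the usual Lyapunov--Perron argument.
On the Banach space of sequences with norm $\|\eta\|=\sup_jr^{-2j}|\eta_j|$ we
have $\|S\|\le r^2$. The roots of $\chi$ have larger modulus, so $\chi(S)$ is
invertible there. The sequence $y^0_j=\varepsilon r^j\cos j$ solves
$\chi(S)y^0=0$. On the ball $\|\eta\|\le\varepsilon$ we have
$|y^0_j+\eta_j|\le2\varepsilon r^j$. So on this ball the map
$\eta\mapsto\chi(S)^{-1}K(y^0+\eta)$ has values of norm $O(\varepsilon^3)$ and
Lipschitz constant $O(\varepsilon^2)$. For small $\varepsilon>0$ it has a
fixed point, which gives a run $y=y^0+\eta$ with
\[
 y_j=\varepsilon r^j(\cos j+o(1)),\qquad
 \tau_j^2=\varepsilon^2r^{2j}\big(h_r(j)+o(1)\big),\qquad
 h_r(t):=\sum_{l=0}^3r^{2l}\cos^2(t+l).
\]
Note that $r^2(1-\cos1)\le h_r\le1/(1-r^2)$, because
$\cos^2t+\cos^2(t+1)=1+\cos(1)\cos(2t+1)$. Also, every infinite arithmetic
progression of integers is dense modulo $\pi$.

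\emph{Q-linear convergence with all $q_\mu\ge1$.} Take $r=\frac12$. Then
$\frac19\le h_r\le\frac43$, so
$\limsup\tau_{j+4}^2/\tau_j^2\le12/256<1$. Thus every $(\tau_{k,\mu})_k$
converges Q-linearly. On the other hand, each residue class modulo $4$
contains a sequence $j\to\infty$ with $\cos j\to0$, and so
$|\cos(j+4)|\to|\sin4|>0$. Along it we eventually have $|y_{j+4}|>|y_j|$,
which means $\tau_{j+1}>\tau_j$. Hence $q_\mu\ge1$ for all $\mu$. So (R4)
fails for sweeps without the proviso of Theorem \ref{thm:rate}(c).

\emph{One $q_\mu<1$ without Q-linear convergence.} We have
$h_1(t+4)-h_1(t)=-\sin^2(4)\sin(2t+7)/\sin(1)$. So we can fix $t$, and $r<1$
close to $1$, with $r^8h_r(t+4)>h_r(t)$. Pass to $d=6$ and multiply $g$ by
$1+r^2x_5x_6$. The first four coordinates evolve as before, and the others by
$x_5\leftarrow r^2x_6$ and $x_6\leftarrow r^2x_5$. Starting from
$(x_5,x_6)=(\delta r^4,\delta r^6)$ with $\delta>0$, we obtain
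\begin{align*}
 \tau_{k,5}^2&=r^{8k}\big(\varepsilon^2r^2h_r(4k+1)
   +\delta^2(1+r^4)+o(1)\big),\\
 \tau_{k,6}^2&=r^{8k}\big(\varepsilon^2r^2h_r(4k+1)
   +\delta^2(r^8+r^4)+o(1)\big).
\end{align*}
Hence $q_5<1$. But if $\delta$ is small, then $\tau_{k+1,5}/\tau_{k,5}$ has a
limit greater than $1$ along any sequence $k\to\infty$ with $4k+1\to t$ modulo
$\pi$. So (R3) fails when its hypothesis is imposed for a single index.

\end{document}
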